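\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{example}{Example}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\LARGE \bf Randomized Fully Polynomial Approximation and Pseudo-Polynomial Construction of Optimal Binary AIFV-$m$ Codes for All $m$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary AIFV-$m$ code switches among $m$ code trees, is decoded with a delay of at most $m$ bits, and can be shorter on average than the Huffman code. The known algorithms for constructing optimal AIFV-$m$ codes are polynomial only when $m$ is fixed. On $n$ source symbols they rely on a dynamic program that takes $O(n^{m+2})$ time.

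This paper removes $m$ from the exponent, at the price of a polynomial dependence on either the accuracy or the smallest probability $p_n$. Let $m$ be part of the input and let the probabilities have a common denominator at most $2^b$. We construct a code within a factor $1+\epsilon$ of optimal in time $(n+\epsilon^{-O(1)})\,\poly(m,b)$, and an exactly optimal code in time $\poly(m,b,1/p_n)$. In particular, an optimal code for the symbol frequencies of a text of length $N$ can be built in time $\poly(m,N)$.

Both algorithms are randomized. They never err, and the bounds are on expected time. They use, as a black box, the recent $2^{O(\nu)}$ time algorithm for integer linear programs in $\nu$ variables. Our main step is to show that, whatever $n$ and $m$ are, a best code tree can be recovered to within $\theta$ from one of polynomially many mixed programs with only $O(\log(1/\theta))$ integer variables.
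\end{abstract}

\section{INTRODUCTION}

A Huffman code can waste almost one bit per symbol. \emph{Almost Instantaneous Fixed-to-Variable} (AIFV) codes, introduced in \cite{YTH}, recover part of this loss by using several code trees and letting the decoder look a few bits ahead. \cite{HYH} defined binary AIFV-$m$ codes, which have $m$ trees and delay at most $m$, and showed that their worst-case redundancy is $1/m$ for $m\le4$. Compression improves with $m$, so one would like to construct these codes when $m$ is not small.

The existing constructions have two layers. The outer layer searches for a vector of penalties, one for each tree. The inner layer finds the cheapest trees under given penalties. In the original method \cite{YTH,YI,FIY} the outer layer was an iteration with no useful bound on its length. Golin and Harb \cite{GH} viewed the inner layer as the evaluation of lower envelopes, obtained the first polynomial time algorithms for $m=2$, and asked for polynomial time algorithms for general $m$.

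For each \emph{fixed} $m$ this was answered in \cite{GP24} using the ellipsoid method. Binary search gives $O(n^3b)$ time for $m=2$ \cite{GH21} and $O(n^5b^2)$ time for $m=3$ \cite{DGZ}. Here $n$ is the number of symbols and $b$ is the number of bits per probability. The remaining obstacle is the inner layer. Its dynamic program had exponent $2m+1$ in \cite{YI}, and was improved to $O(n^{m+2})$ time in \cite{GP22}. Each further bit of delay thus costs another factor of $n$. We know of no earlier approximation scheme or pseudo-polynomial algorithm that avoids this.

Our main result is a pair of algorithms whose exponents are absolute constants. Let $p_n$ be the smallest probability.
\begin{itemize}
\item An optimal binary AIFV-$m$ code can be constructed in expected time $\poly(m,b,1/p_n)$ (Theorem \ref{thm:exact}). This is polynomial in $n$, $m$ and $b$ together whenever $p_n\ge n^{-O(1)}$. It is $\poly(m,N)$ when the probabilities are the frequencies in a text of length $N$.
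\item For every source, a binary AIFV-$m$ code within a factor $1+\epsilon$ of optimal can be constructed in expected time $(n+\epsilon^{-O(1)})\,\poly(m,b)$ (Theorem \ref{thm:approx}).
\end{itemize}
Randomness affects only the running time. Both bounds use the single-exponential integer programming algorithm of the recent preprint \cite{IP}, stated below as Theorem \ref{thm:IP}. With the earlier algorithm of \cite{RR} instead, the constant exponents become triply logarithmic. When $p_n$ is exponentially small the first bound is exponential, so it does not supersede \cite{GP24} for fixed $m$.

The proof rests on three facts. First, the nodes of weight at least $\theta$ in a cheapest tree occupy only $O(\log(1/\theta))$ levels. These levels may be far apart, but there are only polynomially many possibilities for them. Second, the dynamic programs carry about $m$ counters from level to level, but only two counters per level need to be integral. The rest is sorting and a transportation problem. Third, a single spare node, bought at cost $\theta$, absorbs the rounding errors of all the deeper levels together.

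Some ingredients have precedents. Inequalities of Kraft type appear for $m=2$ in the integer programs of \cite{YTH}. The decay of weights with depth is classical for Huffman trees \cite{KN}. Treating only the top of a code tree exactly underlies the approximation scheme of \cite{GMY} for unequal letter costs. Mixed programs whose continuous part can be rounded without loss are used in parameterized algorithms, e.g., in \cite{BFNST}.

Section \ref{sec:prelim} defines the codes and their lower envelopes. Section \ref{sec:structure} describes the trees that lie on the envelopes, and Section \ref{sec:eval} shows how to find them. Section \ref{sec:algs} gives the two algorithms. Section \ref{sec:conc} lists open questions.

\section{Preliminaries and Previous Work on Binary AIFV-$m$ Codes}
\label{sec:prelim}

The input is an integer $m\ge2$ and a memoryless source with $n\ge2$ symbols and probabilities $p_1\ge\cdots\ge p_n>0$. The $p_i$ are given as integer multiples of $1/W$, where $W\le2^b$ is an integer. Thus $n\le1/p_n\le2^b$. Logarithms are to base $2$, and running times count bit operations.

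We use the definition of \cite{HYH}, as stated in \cite{GP24,DGZ}. A node of a binary tree is identified with the word that labels the path to it. In a \emph{code tree} every node is of one of the following kinds.
\begin{itemize}
\item A \emph{complete} node has two children and carries no symbol.
\item A \emph{slave-$0$} (\emph{slave-$1$}) node has only a $0$-child ($1$-child) and carries no symbol.
\item A \emph{master} node $v$ carries one symbol and has a \emph{degree} $d\in\{0,\ldots,m-1\}$. If $d=0$ it is a leaf. If $d\ge1$ its only child is $v0$, the nodes $v0,\ldots,v0^d$ are slave-$0$ nodes, and $v0^{d+1}$ is not a slave-$0$ node.
\end{itemize}
In the last case we call $v0,\ldots,v0^d$ the \emph{chain} of $v$, and $v0^{d+1}$ its \emph{return node}. Each symbol is carried by exactly one master.

Every code tree has \emph{type} $0$. For $1\le k<m$, it also has type $k$ if $0^k$ is a slave-$1$ node. Let $\cT_k$ be the set of code trees of type $k$. When a tree is regarded as having type $k\ge1$, its \emph{spine} is the set of nodes $0^j$, $0\le j\le k$, and its \emph{tip} is $0^k1$. For $k=0$ there is no spine and no tip.

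A \emph{binary AIFV-$m$ code} is a tuple $(T_0,\ldots,T_{m-1})$ with $T_k\in\cT_k$. The first symbol is encoded by its node in $T_0$. After a master of degree $d$ has been used, the next symbol is encoded by its node in $T_d$. \cite{HYH} proved that such a code is uniquely decodable with delay at most $m$.

Let $\ell_i$ and $d_i$ be the depth and degree of symbol $i$ in a tree $T$. Set
$$L(T)=\sum_ip_i\ell_i,\qquad q_d(T)=\sum_{i\,:\,d_i=d}p_i .$$
The trees in use form a Markov chain with transition probabilities $q_d(T_k)$. Every tree has a leaf, so $q_0(T_k)\ge p_n$ and the chain has a unique stationary distribution $\pi$. The \emph{cost} of the code is $L_{AIFV}=\sum_k\pi_kL(T_k)$. Let $\OPT$ be the minimum cost.

For a penalty vector $x=(x_0,\ldots,x_{m-1})$, set
$$\Cost_x(T)=\sum_ip_i(\ell_i+x_{d_i})=L(T)+\sum_dq_d(T)x_d .$$
Stationarity of $\pi$ gives the identity on which all the earlier constructions rest:
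\begin{equation}\label{eq:identity}
\forall x\in\mathbb R^m,\qquad L_{AIFV}=\sum_k\pi_k\bigl(\Cost_x(T_k)-x_k\bigr).
\end{equation}
The \emph{lower envelopes} of \cite{GH,GP24} are, up to the term $-x_k$, the functions
$$G_k(x)=\min_{T\in\cT_k}\Cost_x(T).$$
We will evaluate them only on
$$\cP=\{x\,:\,0=x_0\le x_{m-1}\le\cdots\le x_2\le x_1\le1\}.$$
The minimum exists there, because only finitely many trees have cost below any given bound.

\section{The Structure of the Trees on the Lower Envelopes}
\label{sec:structure}

Fix $x\in\cP$ and a type $k$. We will later round the probabilities. So, in this section and in Section \ref{subsec:program}, we assume only that $p_1\ge\cdots\ge p_n\ge2^{-b}$ and $\sum_ip_i\le2$.

\subsection{A Kraft Inequality for Every Level}

A \emph{loose tree} is defined like a code tree, except that it may also have \emph{empty leaves}, which carry no symbol. Loose trees are used only in intermediate steps.

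A \emph{profile} is a list of pairs $(\ell_i,d_i)$, $1\le i\le n$, with $\ell_i\ge0$ and $0\le d_i<m$. Its cost is $\sum_ip_i(\ell_i+x_{d_i})$. The \emph{return level} of symbol $i$ is $e_i=\ell_i+d_i+1$ if $d_i\ge1$, and $e_i=\infty$ if $d_i=0$. Set
$$u_t=|\{i:\ell_i=t\}|,\qquad r_t=|\{i:e_i=t\}|,\qquad K_t=\sum_{s\le t}2^{-s}(u_s-r_s+\sigma_s).$$
Here $\sigma_k=1$ and $\sigma_{k+1}=-1$ if $k\ge1$, and $\sigma_s=0$ in all other cases. The profile is \emph{$k$-feasible} if
\begin{align}
K_t&\le1&&\text{for all }t\ge0,\label{eq:K}\\
u_0+\cdots+u_k&\le n-1&&\text{if }k\ge1.\label{eq:D}
\end{align}

\begin{example}
Let $k=0$, $n=5$ and $(\ell_i,d_i)=(2,1)$ for all $i$. Then $K_t=15/16$ for $t\ge4$, but $K_2=5/4$. Indeed, there are only four nodes at depth $2$. Unlike for prefix codes, the last inequality does not imply the others.
\end{example}

\begin{lem}\label{lem:kraft}\
\begin{itemize}
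\item[(a)] The profile of a loose tree of type $k$ satisfies \eqref{eq:K}. If the tree has an empty leaf at depth $s$, then $K_t\le1-2^{-s}$ for $t\ge s$. The profile of a tree in $\cT_k$ is $k$-feasible.
\item[(b)] Given a $k$-feasible profile with all $\ell_i\le H$, one can build a tree in $\cT_k$ of height at most $H$ and no larger cost, in time $n\,\poly(m,H,\log n)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Fix $t$. To each master of depth at most $t$, assign the words of length $t$ that extend it but do not extend its return node. If $1\le k\le t$, do the same for $0^k$, with the tip as its return node. A proper descendant of one of these nodes that is itself one of them extends the return node. So the assigned sets are disjoint. Their sizes sum to $2^tK_t$, which gives \eqref{eq:K}. An empty leaf can be counted as one more master of degree $0$. Finally, the subtree of the tip of a code tree contains a symbol, which gives \eqref{eq:D}.

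(b) We first build a loose tree level by level, starting with the root as the only \emph{free} node. At level $t$, place the $u_t$ symbols on free nodes and attach their chains. Their return nodes are free. If $t=k\ge1$, also make one free node a slave-$1$ node, the \emph{marker}, whose child is free. Make the unused free nodes complete, with free children.

The number $c_t$ of unused free nodes satisfies $c_0=1-u_0$ and $c_t=2c_{t-1}+r_t-u_t-\sigma_t$. Hence $c_t=2^t(1-K_t)\ge0$, and the process never runs out of nodes. Once everything has been placed, the remaining free nodes become empty leaves. To keep the tree small, make at most $n+1$ nodes complete on each level, and make the other unused nodes empty leaves. This is harmless, since $n+1$ complete nodes suffice for all later placements. Swap children at the complete ancestors of the marker so that the marker becomes $0^k$. No free node became a slave-$0$ node, so this loose tree has exactly the given profile.

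Suppose that $k\ge1$ and the subtree of the tip contains no symbol. By \eqref{eq:D}, a deepest symbol has depth at least $k+1$. Replace its subtree by an empty leaf, and make the tip a leaf carrying that symbol.

Now delete every node whose subtree contains no symbol. A master that loses its chain becomes a leaf. A complete node off the spine that loses one child is made a slave-$1$ node, by relabelling its remaining edge if necessary. A complete node on the spine that loses its $1$-child becomes a slave-$0$ node. This may raise the degree of a master on the spine, but to at most $k-1$.

The result is in $\cT_k$. No depth has increased. Each degree is unchanged, has become $0$, or has been raised from a positive value. Since $x\in\cP$, the cost has not increased.
\end{proof}

\subsection{Heavy Nodes Occupy Few Levels}

Fix $T\in\cT_k$ with $\Cost_x(T)=G_k(x)$. The \emph{items} of $T$ are its masters and its complete nodes off the spine, except that the tip is never an item. The \emph{weight} $w(v)$ of an item off the spine is the sum of the $p_i$ in its subtree. The weight of a master on the spine is the $p_i$ of its own symbol. Thus $p_n\le w(v)\le2$. Let $D$ be the set of depths of items, and write $D-1=\{t-1:t\in D\}$.

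\begin{lem}\label{lem:tidy}
Every slave node of $T$ off the spine lies in a chain. Every $\ell_i$ and every finite $e_i$ lies in $\{k,k+1\}\cup D\cup(D-1)$.
\end{lem}

\begin{proof}
Suppose a slave node off the spine is in no chain. Replace its subtree by that of its nearest descendant that is not a slave. This preserves all degrees and the type, and lowers the cost, a contradiction.

Every master is an item or the tip. The return node of a master off the spine is off the spine, is in no chain and is not the tip, so it is an item. The return node of a master on the spine is on the spine. It is therefore $0^k$, a master, or a complete node. In the last case its $1$-child is an item.
\end{proof}

To \emph{open} an item $v$ of depth $s$ is to change $T$ as follows.
\begin{itemize}
\item If $v$ is off the spine, put a new complete node in its place. One child is $v$, with its subtree. The other is a complete node with two empty leaves.
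\item If $v$ is on the spine, it is a master of positive degree. Make $v$ and $v0$ complete, put the symbol of $v$ on the leaf $v1$, and make $v01$ an empty leaf.
\end{itemize}
In both cases the result is a loose tree of type $k$ with an empty leaf at depth $s+2$. No symbol moves up, and the cost grows by at most $w(v)$.

\begin{lem}\label{lem:exchange}
If $v$ and $v'$ are items at depths $s$ and $t\ge s+3$, then
$$w(v)\ge(t-s-2)\,w(v').$$
\end{lem}

\begin{proof}
Open $v$, and move $v'$ to the new empty leaf as follows. If $v'$ is off the spine, move its whole subtree and leave an empty leaf behind. If $v'$ is on the spine, move only its symbol, which gets degree $0$, and make $v'$ complete by giving it an empty leaf as $1$-child. The move saves at least $(t-s-2)w(v')$. This also holds when $v'$ is a descendant of $v$.

The result is a loose tree of type $k$. We check \eqref{eq:D} when $k\ge1$. By Lemma \ref{lem:tidy}, the tip of $T$ is a master or a complete node. If it is a master, its symbol has not moved. If it is complete, both of its child subtrees contained symbols, and at most one of them contained $v'$. So some symbol still has depth at least $k+1$.

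By Lemma \ref{lem:kraft}, the new tree costs at least $G_k(x)$. The saving therefore cannot exceed $w(v)$.
\end{proof}

Set
$$H=m(4b+10).$$
For $0<\theta\le1/2$, let $\cD(\theta)$ be the family of all sets $\{t_1<\cdots<t_h\}\subseteq\{0,\ldots,H\}$ satisfying
\begin{equation}\label{eq:product}
\prod_{j=1}^{h-4}(t_{j+1}-t_j+1)\le(2/\theta)^4 .
\end{equation}
For $h\le4$ the product is empty and the condition holds.

\begin{lem}\label{lem:levels}\
\begin{itemize}
\item[(a)] Every set in $\cD(\theta)$ has at most $4+4\log(2/\theta)$ elements. The family can be listed in time $\poly(H,1/\theta)$.
\item[(b)] $T$ has height less than $H$. If each depth in a set $D'$ holds an item of weight at least $\theta$, then $D'\in\cD(\theta)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Every factor in \eqref{eq:product} is at least $2$, which bounds $h$. Let $X=(2/\theta)^4$. The number of finite sequences of integers $g_j\ge2$ with product at most $X$ is at most
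$$\sum_{q\ge0}\ \sum_{g_1,\ldots,g_q\ge2}\frac{X^2}{(g_1\cdots g_q)^2}=X^2\sum_{q\ge0}(\zeta(2)-1)^q<3X^2 .$$
These sequences can be listed by depth-first search. A set is determined by its sequence of factors and by at most four of its elements, namely the first and the last three.

(b) Let $t_1<\cdots<t_h$ hold items of weights $w_1,\ldots,w_h\ge\theta$, with $h\ge5$. Lemma \ref{lem:exchange} gives
$$w_j/w_{j+4}\ \ge\ t_{j+4}-t_j-2\ \ge\ t_{j+1}-t_j+1\qquad(1\le j\le h-4).$$
The product of the left sides is $w_1w_2w_3w_4/(w_{h-3}w_{h-2}w_{h-1}w_h)\le(2/\theta)^4$. This proves \eqref{eq:product}.

Taking $\theta=2^{-b}$ shows that $|D|\le4b+8$. By Lemma \ref{lem:tidy}, every node of depth greater than $m$ is an item or lies in a chain, and a chain has at most $m-1$ nodes. So any $m$ consecutive such nodes on a path include an item. The height is thus less than $m(|D|+2)\le H$.
\end{proof}

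\section{Evaluating the Lower Envelopes}
\label{sec:eval}

\subsection{A Mixed Program with Few Integer Variables}
\label{subsec:program}

Fix $0<\theta\le1/2$. A \emph{pattern} is a pair $(D',\lambda)$ with $D'\in\cD(\theta)$ and $\lambda\in\{0,\ldots,H\}\cup\{\infty\}$. A level $t\in\{0,\ldots,H\}$ is \emph{deep} if $t\ge\lambda+4$. It is \emph{tracked} if it is not deep and
$$t\in\{k,k+1\}\cup D'\cup(D'-1)\quad\text{or}\quad t\ge\lambda-1 .$$
It is \emph{allowed} if it is deep or tracked. At most $2|D'|+7$ levels are tracked.

Divide the symbols into groups with equal $p_i$. Let group $g$ have $n_g$ symbols and common value $p(g)$. The \emph{program} of the pattern has a real variable $y_{g,\ell,d}\ge0$ whenever $\ell$ is allowed and either $d=0$, or $1\le d<m$ and $\ell+d+1$ is allowed. Set
$$u_t=\sum_{g,d}y_{g,t,d},\qquad r_t=\sum_{g}\ \sum_{d\ge1}y_{g,t-d-1,d},$$
where absent variables are $0$, and define $K_t$ as before. The program is
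$$
\begin{array}{lll}
\text{minimize}&\sum_{g,\ell,d}\,p(g)\,(\ell+x_d)\,y_{g,\ell,d}\\[3pt]
\text{subject to}&\sum_{\ell,d}y_{g,\ell,d}=n_g&\text{for all }g,\\[2pt]
&K_t\le1&\text{for }0\le t\le H,\\[2pt]
&K_t\le1-2^{-\lambda-2}&\text{for deep }t,\\[2pt]
&u_0+\cdots+u_k\le n-1&\text{if }k\ge1,\\[2pt]
&u_t,r_t\in\{0,\ldots,n\}&\text{for tracked }t.
\end{array}
$$
By Lemma \ref{lem:levels}(a) it has $O(\log(1/\theta))$ integer variables.

\begin{lem}\label{lem:exists}
Some pattern has a program of value at most $G_k(x)+\theta$. If $\theta\le p_n$, some pattern has a program of value at most $G_k(x)$.
\end{lem}

\begin{proof}
Let $\lambda$ be the least depth of an item of $T$ of weight less than $\theta$, or $\infty$ if there is no such item. Let $D'=\{t\in D:t<\lambda\}$. By Lemma \ref{lem:levels}(b), $(D',\lambda)$ is a pattern. Every level from $\lambda-1$ to $H$ is allowed. So, by Lemma \ref{lem:tidy}, all symbol depths and finite return levels of $T$ are allowed.

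If $\lambda=\infty$, the profile of $T$ is a feasible solution by Lemma \ref{lem:kraft}(a). This case always applies when $\theta\le p_n$.

Otherwise, open an item of depth $\lambda$ and weight less than $\theta$. The cost grows by less than $\theta$, and \eqref{eq:D} still holds. Every symbol depth or finite return level that has changed now lies in $[\lambda+1,H]$, so it is allowed. There is an empty leaf at depth $\lambda+2$. Lemma \ref{lem:kraft}(a) thus shows that the new profile is a feasible solution.
\end{proof}

The next lemma holds for every pattern, whether or not it comes from an optimal tree.

\begin{lem}\label{lem:round}
A feasible solution $y$ of a program can be converted into a $k$-feasible profile of no larger cost, with all depths at most $H$. Apart from writing out the $n$ pairs, this takes time polynomial in the sizes of the program and of $y$.
\end{lem}

\begin{proof}
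There are three steps. None of them increases the cost.

\medskip
\noindent\emph{Step 1: Sorting.} Order the pairs $(\ell,d)$ by $\ell$ and then by $x_d$. Since $0\le x_d\le1$, the price $\ell+x_d$ is nondecreasing in this order. Lay the pairs out in this order as consecutive intervals in $[0,n]$, giving $(\ell,d)$ the length $\sum_gy_{g,\ell,d}$. Assign symbol $i$ fractionally to the pairs, according to their overlaps with $[i-1,i]$.

This keeps all $u_t$ and $r_t$. It matches larger $p_i$ with smaller prices, so by the rearrangement inequality it costs no more than $y$.

\medskip
\noindent\emph{Step 2: Depths.} Let $U_t=u_0+\cdots+u_t$. If $t$ is not deep, then $U_t$ and $r_t$ are integers. This is because each level $s\le t$ is either tracked or has $u_s=r_s=0$.

Call a symbol \emph{split} if it is assigned to more than one depth. If symbol $i$ is split and its least depth is $t$, then $i-1<U_t<i$. Hence $t$ is deep, and distinct split symbols have distinct least depths. Assign each split symbol wholly to its least depth, with degree $0$.

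The cost does not increase. Each $U_t$ becomes $\lceil U_t\rceil$, so \eqref{eq:D} is preserved. The values $u_t$ and $r_t$ change only at deep levels. Every pair contributes a nonnegative amount to every $K_t$, so removing the old assignments does not raise $K_t$. The new assignments raise it by at most
$$\Delta_t=\sum_{\lambda+4\le s\le t}2^{-s}.$$

\medskip
\noindent\emph{Step 3: Degrees.} Each symbol $i$ now has one depth $\ell_i$. Its fractional choice of degree is a unit of flow sent to the return levels $\{0,\ldots,H\}\cup\{\infty\}$. The arc to $\ell_i+d+1$, for $1\le d<m$, costs $p_ix_d$. The arc to $\infty$ costs $0$.

Require each finite level $t$ to receive between $\lfloor r_t\rfloor$ and $\lceil r_t\rceil$ units, where $r_t$ is the value after Step 2. This transportation problem is feasible and has integral bounds. It therefore has an integral optimum, which costs no more than the current flow. Use that optimum to choose the degrees. Now $r_t$ is unchanged if $t$ is not deep, and falls by less than $1$ if $t$ is deep. So $K_t$ again rises by at most $\Delta_t$.

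\medskip
If $t$ is not deep, then $\Delta_t=0$. If $t$ is deep, then $2\Delta_t<2^{-\lambda-2}$, which is the slack reserved by the program. For $t>H$ we have $K_t=K_H$. Thus \eqref{eq:K} holds.

Finally, consecutive symbols with the same group and the same depth can be handled as one block, and as one source in Step 3. The number of blocks exceeds the number of groups by $O(H)$. This gives the running time.
\end{proof}

\subsection{Solving the Mixed Program}

We use the following result, and only for bounded systems.

\begin{thm}[\cite{IP}]\label{thm:IP}
Given a system of rational linear inequalities in $\nu$ variables, of encoding length $\Lambda$, one can decide whether it has an integer solution in deterministic time $2^{O(\nu)}\Lambda^{O(1)}$.
\end{thm}

A solution, if there is one, can then be found by binary search on the coordinates. Our programs also have many real variables. To rely only on the statement above, we include a reduction to the pure case. It is a sampled form of the centerpoint method of \cite{BO}. It uses the parity argument of \cite{Doignon}, the isolation technique of \cite{VV}, and hash functions of the kind in \cite{Dietz}.

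\begin{lem}\label{lem:mixed}
Consider a rational program
$$\min\bigl\{a^Ty\,:\,My=Bz+f,\ y\ge0,\ z\in\{0,\ldots,n\}^\nu\bigr\}$$
with $a\ge0$ and encoding length $\Lambda$. A randomized algorithm that never errs finds an optimal solution, or reports infeasibility, in expected time $2^{O(\nu)}\Lambda^{O(1)}$.
\end{lem}

\begin{proof}
Let $\Phi(z)\in[0,\infty]$ be the value of the linear program obtained by fixing $z$. Solving it also gives a vector $\mu$ of size $\Lambda^{O(1)}$, which is an optimal dual solution or a Farkas certificate of infeasibility. Let $c$ be a positive multiple of $B^T\mu$ that is integral. In both cases,
\begin{equation}\label{eq:cut}
c^Tz'\ge c^Tz\quad\Longrightarrow\quad\Phi(z')\ge\Phi(z).
\end{equation}

Maintain a polytope, initially $[0,n]^\nu$, and let $Z$ be its set of integer points. In each round, test whether $Z$ is empty. If it is not, try to sample $z\in Z$ as described below. On success, compute $\Phi(z)$ and add the inequality $c^Tz'\le c^Tz-1$. When $Z$ is empty, \eqref{eq:cut} shows that the best sampled point minimizes $\Phi$.

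\medskip
\noindent\emph{Sampling.} Let $s=\lceil\log(n+1)\rceil$, $J=\nu s+1$ and $Q=2^{J+s}$. Choose $j\in\{1,\ldots,J\}$, $\alpha\in\mathbb Z_Q^\nu$ and $\alpha_0\in\mathbb Z_Q$ uniformly and independently. Use Theorem \ref{thm:IP}, with one extra bounded variable, to look for $z\in Z$ with
\begin{equation}\label{eq:hash}
(\alpha^Tz+\alpha_0)\bmod Q<Q/2^j .
\end{equation}
For $z'\ne z$, the difference $\alpha^T(z'-z)\bmod Q$ is independent of $(\alpha^Tz+\alpha_0)\bmod Q$. It is uniform on the multiples of some power of two that is at most $n$, and that power divides $Q/2^j$. So, for fixed $j$, the events \eqref{eq:hash} are pairwise independent and have probability $2^{-j}$.

With probability $1/J$ we have $2|Z|\le2^j<4|Z|$. A given $z\in Z$ is then the only solution with probability at least $2^{-j}(1-|Z|2^{-j})\ge1/(8|Z|)$. Hence each $z\in Z$ is sampled with probability at least $1/(8J|Z|)$.

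\medskip
\noindent\emph{Progress.} For $z\in Z$ let $Z_z=Z\cap(2z-Z)$. This set is symmetric about $z$, so the cut at $z$ removes at least half of it. Two points of $Z$ that agree modulo $2$ have their midpoint in $Z$. There are $2^\nu$ residue classes, so the Cauchy--Schwarz inequality gives
$$\sum_{z\in Z}|Z_z|\ge|Z|^2/2^\nu .$$
A round therefore removes, in expectation, at least a fraction $\rho=2^{-\nu}/(16J)$ of $Z$. The probability that $Z$ is nonempty after $t$ rounds is at most $2^{\nu s}(1-\rho)^t$. Round $t$ takes time $2^{O(\nu)}(t\Lambda)^{O(1)}$. Summing over $t$ proves the lemma.
\end{proof}

We now return to the true probabilities. Write $\langle x\rangle$ for the encoding length of $x$.

\begin{thm}\label{thm:oracle}
Let $x\in\cP$ be rational and let $0\le k<m$. A randomized algorithm that never errs constructs $T\in\cT_k$ of height at most $H$ with
\begin{itemize}
\item[(a)] $\Cost_x(T)=G_k(x)$, in expected time $\poly(m,b,\langle x\rangle,1/p_n)$; or
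\item[(b)] $\Cost_x(T)\le G_k(x)+\eta$, for a given power of two $\eta\le1$, in expected time $(n+\eta^{-O(1)})\,\poly(m,b,\langle x\rangle)$.
\end{itemize}
\end{thm}

\begin{proof}
For a given $\theta$, list the $\poly(H,1/\theta)$ patterns. Add slack variables to their programs and solve them by Lemma \ref{lem:mixed}. Here $\nu=O(\log(1/\theta))$, so $2^{O(\nu)}=\theta^{-O(1)}$. Convert the best solution into a tree by Lemmas \ref{lem:round} and \ref{lem:kraft}(b). Lemma \ref{lem:exists} bounds the cost of this tree.

For (a), take $\theta=p_n$. There are at most $n\le1/p_n$ groups.

For (b), take $\theta=\eta/2$ and $\gamma=\eta/(2H)$. First round each $p_i$ up to $\lceil\log(1/\gamma)\rceil+1$ significant bits. This keeps the order, multiplies each $p_i$ by at most $1+\gamma$, and leaves $O(b/\gamma)$ groups. Run the procedure on the rounded values. Under the true probabilities, the resulting tree costs at most $(1+\gamma)G_k(x)+\theta$. By Lemma \ref{lem:levels}(b), $G_k(x)\le H$, so the error is at most $\eta$. Only the initial rounding and the final tree construction handle the $n$ symbols individually.
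\end{proof}

\section{Algorithms for Constructing Binary AIFV-$m$ Codes}
\label{sec:algs}

\subsection{From Trees to Codes}

Theorem \ref{thm:oracle} needs monotone penalties, but the values $G_k(x)$ need not be monotone in $k$. We therefore let a tree of smaller positive type stand in for a tree of type $k$, and repair the code at the end. Set
$$\cS_0=\cT_0,\qquad\cS_k=\cT_1\cup\cdots\cup\cT_k\quad(k\ge1),\qquad E_k(x)=\min_{T\in\cS_k}\Cost_x(T).$$
Then $m$ calls to Theorem \ref{thm:oracle} give trees attaining all the $E_k(x)$, exactly or to within $\eta$. Let $E(x)=(E_0(x),\ldots,E_{m-1}(x))$ and
$$\cV=\{v\in\mathbb R^m\,:\,v_0\le v_{m-1}\le\cdots\le v_1\le v_0+1\}.$$

\begin{lem}\label{lem:closed}
If $x\in\cP$, then $E(x)\in\cV$.
\end{lem}

\begin{proof}
Since $\cS_1\subseteq\cdots\subseteq\cS_{m-1}\subseteq\cS_0$, only $E_1(x)\le E_0(x)+1$ needs proof. Hang a tree attaining $E_0(x)$ at the $1$-child of a new root. Make the $0$-child a slave-$1$ node above an empty leaf. This is a loose tree of type $1$ and cost $E_0(x)+1$. It satisfies \eqref{eq:D} because $n\ge2$. Now apply Lemma \ref{lem:kraft}.
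\end{proof}

\begin{lem}\label{lem:cert}
Let $x\in\cP$.
\begin{itemize}
\item[(a)] $\OPT\ge\min_k\bigl(E_k(x)-x_k\bigr)$. Also, $\OPT\ge1/m$.
\item[(b)] From trees $T_k\in\cS_k$, $0\le k<m$, of height at most $H$, one can construct a binary AIFV-$m$ code of cost at most $\max_k\bigl(\Cost_x(T_k)-x_k\bigr)$, in time $n\,\poly(m,b,\langle x\rangle)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The first claim follows from \eqref{eq:identity} and $\cT_k\subseteq\cS_k$. For the second, take $x_d=1-d/m$ for $d\ge1$. Every symbol of a tree in $\cS_k$ then has $\ell_i+x_{d_i}\ge x_k+1/m$. This is clear if $\ell_i\ge1$. A master at the root has degree at least $1$, and at most $k-1$ if $k\ge1$, so it satisfies the bound too.

(b) Let $\kappa(0)=0$. For $k\ge1$ let $\kappa(k)\le k$ be the positive type of $T_k$. In each tree, call the original degree of a master its \emph{link}. A master with link $j$ has degree at least $\kappa(j)$.

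While some master with link $j\ge1$ has degree greater than $\kappa(j)$, splice one node out of its chain. This lowers its degree by one, leaves it positive, and lengthens no codeword. If the master is on the spine of $T_k$, with $k\ge1$, the type of that tree drops by one and stays positive; update $\kappa(k)$ accordingly. The values $\kappa(k)$ only decrease, so degrees never fall below them. On termination, every master with link $j$ has degree exactly $\kappa(j)$. The function $\kappa$ changes at most $m^2$ times, so $O(m^2)$ passes over the trees suffice.

Several trees may now share a type. For each $d$ in the range of $\kappa$, choose $k$ with $\kappa(k)=d$ and $x_k$ smallest. Let $T'_d$ be the modified $T_k$, and set $x'_d=x_k$. Then $x'_{\kappa(j)}\le x_j$ for all $j$. Hence
$$\Cost_{x'}(T'_d)-x'_d\le\Cost_x(T_k)-x_k,$$
where the right side refers to the original $T_k$. For $d$ outside the range of $\kappa$, set $x'_d=0$ and let $T'_d$ be a path to $0^d1$ with a balanced tree below it. These trees are never reached from $T'_0$, so their stationary probability is $0$. Applying \eqref{eq:identity} with $x'$ completes the proof.
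\end{proof}

It remains to find $x\in\cP$ at which the $m$ numbers $E_k(x)-x_k$ are nearly equal. Both algorithms do this by standard forms of value iteration \cite{Put}.

\subsection{A $\poly(m,b,1/p_n)$ Time Exact Algorithm}

\begin{algorithm}[h]
\caption{Constructing an optimal binary AIFV-$m$ code}\label{alg:exact}
\begin{algorithmic}[1]
\State $x\leftarrow0$
\For{$\lceil2m(b+2)/p_n\rceil$ rounds}
\State Compute $E(x)$ by Theorem \ref{thm:oracle}(a)
\State $x\leftarrow E(x)-E_0(x)\one$
\EndFor
\State Find trees $T_k\in\cS_k$ attaining $E_k(x)$
\State \Return the code given by Lemma \ref{lem:cert}(b)
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:exact}
For every $m\ge2$ and every source as in Section \ref{sec:prelim}, Algorithm \ref{alg:exact} always returns an optimal binary AIFV-$m$ code. Its expected running time is $\poly(m,b,1/p_n)$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:closed}, all the iterates $x^{(t)}$ lie in $\cP$. Write $\spn(z)=\max_kz_k-\min_kz_k$. Let $x,x'\in\cP$ and $z=x-x'$. If $T$ attains $E_k(x')$, then
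$$E_k(x)-E_k(x')\le\sum_dq_d(T)z_d\le(1-p_n)\max_dz_d,$$
because $z_0=0$ and $q_0(T)\ge p_n$. Symmetrically, the difference is at least $(1-p_n)\min_dz_d$. So $\spn(E(x)-E(x'))\le(1-p_n)\,\spn(x-x')$. Since $\spn(x^{(1)}-x^{(0)})\le1$,
$$\spn\bigl(E(x^{(t)})-x^{(t)}\bigr)=\spn\bigl(x^{(t+1)}-x^{(t)}\bigr)\le(1-p_n)^t .$$
By Lemma \ref{lem:cert}, the returned code costs at most $\OPT+e^{-2m(b+2)}$.

Let $R$ be the transition matrix of any code. Its stationary probabilities are proportional to the principal minors of order $m-1$ of the integer matrix $W(I-R)$. By Hadamard's inequality these have absolute value at most $(2W)^{m-1}$. The cost of the code is therefore a rational with denominator at most $mW(2W)^{m-1}\le2^{m(b+2)}$. Two different costs differ by at least $2^{-2m(b+2)}$, so the returned code is optimal.

The coordinates of $x^{(t)}$ are multiples of $W^{-t}$. Thus $\langle x\rangle=\poly(m,b,1/p_n)$ throughout, and Theorem \ref{thm:oracle}(a) gives the running time.
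\end{proof}

For the frequencies of a text of length $N$, take $W=N$. Then $p_n\ge1/N$, and the expected time is $\poly(m,N)$.

\subsection{An $(n+\epsilon^{-O(1)})\,\poly(m,b)$ Time Approximation Scheme}

When $p_n$ is tiny, the iteration above may contract too slowly. Algorithm \ref{alg:approx} introduces a discount factor $\beta$ instead.

\begin{algorithm}[h]
\caption{Constructing a $(1+\epsilon)$-optimal binary AIFV-$m$ code}\label{alg:approx}
\begin{algorithmic}[1]
\State $\delta\leftarrow$ the largest power of two that is at most $\epsilon/(14m)$
\State $\beta\leftarrow1-\delta$;\quad $\eta\leftarrow\delta^2$;\quad $v\leftarrow0$
\For{$\lceil\delta^{-1}\ln(H/\delta^2)\rceil+1$ rounds}
\State $x\leftarrow\beta(v-v_0\one)$
\State Find a tree of each type by Theorem \ref{thm:oracle}(b), with error $\eta$
\State $T_0\leftarrow$ the tree found for type $0$
\State For $k\ge1$, $T_k\leftarrow$ the cheapest of the trees found for types $1,\ldots,k$
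\State $f_k\leftarrow\beta v_0+\Cost_x(T_k)$ for all $k$
\State $v_0\leftarrow\min_kf_k$;\quad then $v_k\leftarrow\min\{f_k,\,v_0+1\}$ for $k\ge1$\label{line:proj}
\State Round every $v_k$ up to a multiple of $\eta$\label{line:round}
\EndFor
\State \Return the code given by Lemma \ref{lem:cert}(b) for the last $x$ and $T_0,\ldots,T_{m-1}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:approx}
For every $m\ge2$, every source as in Section \ref{sec:prelim} and every $0<\epsilon\le1$, Algorithm \ref{alg:approx} always returns a binary AIFV-$m$ code of cost at most $(1+\epsilon)\OPT$. Its expected running time is $(n+\epsilon^{-O(1)})\,\poly(m,b)$.
\end{thm}

\begin{proof}
For $v\in\cV$, the vector $x=\beta(v-v_0\one)$ lies in $\cP$. Define
$$F_k(v)=\beta v_0+E_k(x)=\min_{T\in\cS_k}\Bigl(L(T)+\beta\sum_dq_d(T)v_d\Bigr).$$
By Lemma \ref{lem:closed}, $F$ maps the closed set $\cV$ into itself. It is a $\beta$-contraction in the maximum norm. So it has a fixed point $v^*\in\cV$, with $\|v^*\|\le\|F(0)\|/\delta\le H/\delta$.

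Suppose a round starts with $v\in\cV$. Then $F_k(v)\le f_k\le F_k(v)+\eta$ and $f_1\ge\cdots\ge f_{m-1}$. Line \ref{line:proj} therefore produces a vector in $\cV$. Because $F(v)\in\cV$, this vector lies between $F(v)$ and $f$ in every coordinate. Line \ref{line:round} keeps it in $\cV$, since $1/\eta$ is an integer. The new vector is thus within $2\eta$ of $F(v)$. After $t$ rounds,
$$\|v-v^*\|\le\beta^tH/\delta+2\eta/\delta .$$
At the start of the last round this is at most $3\delta$, so $\|F(v)-v\|\le6\delta$. For that $v$ and its $x$,
$$E_k(x)-x_k=F_k(v)-\beta v_k=\delta v_k+\bigl(F_k(v)-v_k\bigr)\in[\delta v_0-6\delta,\ \delta v_0+7\delta].$$
By Lemma \ref{lem:cert}, the returned code costs at most
$$\OPT+13\delta+\eta\ \le\ \OPT+\epsilon/m\ \le\ (1+\epsilon)\OPT .$$

The vectors $x$ have encoding length $O(m\log(m/\epsilon))$, and there are $\poly(m,b,1/\epsilon)$ calls to Theorem \ref{thm:oracle}(b). To keep the factor $n$ out of all but the last round, sort and round the probabilities only once. In the earlier rounds, do not build the trees. In place of the cost of each tree, use the value of the best program. By Lemmas \ref{lem:round} and \ref{lem:kraft}(b) that value is at least $G_k(x)$, and by the proof of Theorem \ref{thm:oracle}(b) it is at most $G_k(x)+\eta$. These two bounds are all that the analysis of those rounds used. The remaining work on individual symbols is $n\,\poly(m,b,\log(1/\epsilon))$. This is within the claimed bound, since either $\log(1/\epsilon)\le b$ or $n\le1/\epsilon$.
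\end{proof}

\noindent{\em\small Note: Theorem \ref{thm:IP} and randomization are used only in Lemma \ref{lem:mixed}. Any deterministic single-exponential algorithm for mixed programs makes both results deterministic. One may also replace Theorem \ref{thm:IP} by the randomized $(\log2\nu)^{O(\nu)}\Lambda^{O(1)}$ algorithm of \cite[Corollary 6]{RR}. The algorithms then succeed with high probability, and their running times gain a factor $X^{O(\log\log\log X)}$, with $X=16/p_n$ and $X=16m/\epsilon$ respectively.}

\section{Conclusion and Future Directions}
\label{sec:conc}

We have shown that the number of trees need not appear in the exponent when constructing binary AIFV-$m$ codes. This holds for approximation on every source, and for exact optimization when the smallest probability is at least inverse polynomial. The reason is that only logarithmically many of the decisions in a code tree have to be integral.

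The exact algorithm is pseudo-polynomial. We do not obtain a bound polynomial in $n$, $m$ and $b$ alone. Our exponents are also large, and the algorithms are not intended as practical ones. It would be interesting to replace the general integer programming algorithm by a direct combinatorial method.

A second direction concerns larger classes of codes. AIFV-$2$ codes are optimal among codes with finitely many tables and two bits of delay \cite{HI}. For three or more bits, the more general codes of \cite{Sug} can be shorter than AIFV-$m$ codes. There a single symbol may hand back nodes on several levels, so Step 3 of Lemma \ref{lem:round} is no longer a transportation problem. We do not know whether those codes admit an approximation scheme that is polynomial in $1/\epsilon$ with an exponent independent of the delay.

\end{document}
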